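# The Limits of Learning Manipulation Graphs from Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing strategic agents does not see the set of manipulations available to an agent. It sees the one manipulation that the agent chooses. Cohen, Mansour, Moran and Shao (2024a) isolate the resulting task of predicting entire neighborhoods in an unknown graph of degree $k$, which is also the task of learning multi-label sets from clicks. Their agnostic algorithm comes within a factor $3k$ of the best graph in a finite class $\mathcal G$. We determine how far this factor can be improved.

With polynomially many samples, the optimal factor is exactly $3/2$. It is attained with $O(k\log|\mathcal G|/\varepsilon^2)$ samples, while every smaller constant requires $\exp(\Omega(\sqrt k))$ samples, already for a class of two graphs. For learners that must output a member of $\mathcal G$, the same transition occurs at $2$.

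The barrier survives much richer feedback. If every agent answers $r$ adaptively chosen menus, the cost of beating $3/2$ is $\exp(\Theta(\min\{\sqrt k,k/r\}))$, up to polynomial factors. Thus a polynomial sample size requires $\Omega(k/\log k)$ menus per agent, although $k$ menus reveal the whole neighborhood. We also determine the exponent, up to a constant, as a function of the approximation factor and the accuracy.

## 1 Introduction

In strategic classification, agents alter their features in order to be accepted (Hardt et al., 2016). The feasible alterations are commonly described by a manipulation graph (Zhang and Conitzer, 2021). A lender who knows this graph can foresee which applicants will pass any future rule. The graph is hard to observe, however, since an applicant who has several ways to qualify uses only one of them.

A recommender system is in the same position. It would like to know the set of items that a user likes. It can only offer a menu and record a click on one liked item, or the absence of a click.

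Cohen et al. (2024a) treat both situations as one learning problem. An unknown graph assigns to each user a neighborhood of at most $k$ items. The learner is given a finite class $\mathcal G$ of graphs, and a graph's loss is the probability that it gets a random user's neighborhood wrong. If the best loss in $\mathcal G$ is $\Delta$, their algorithm achieves $3k\Delta+\varepsilon$ from $O(k^2\log(|\mathcal G|/\delta)/\varepsilon^2)$ users (their Appendix E.2). This is the origin of the multiplicative factor in their agnostic bound for strategic classification, whose removal they pose as an open problem. If whole neighborhoods were observed, empirical risk minimization would achieve $\Delta+\varepsilon$. This leads to our question:

<p align="center"><b>How close to the best graph can a learner get from clicks?</b></p>

There are two obstacles. The first is that their algorithm always offers every item. Any learner that does so loses a factor of about $k$, and better menus remove this loss.

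The second obstacle applies to all menus. Suppose that half of the users like nearly all of a set $A_0$, and the others like nearly all of a disjoint set $A_1$. In one half, almost everybody likes the entire set. In the other half, everybody misses at least one item. The better of the two predictions has loss about $1/2$, and a learner that cannot tell which half is which has loss about $3/4$. We show that the missing items can be arranged so that telling the halves apart takes $\exp(\Omega(\sqrt k))$ users, and that no example is substantially harder.

### 1.1 Results Overview

We allow $r$ menus per user. The model of Cohen et al. (2024a) is the case $r=1$. The exponents in our bounds are expressed through

$$\Phi(\lambda)=\min\Big\{k,\ \sqrt{k\lambda},\ \frac{k\lambda}{r}\Big\}.$$

**The barrier at $3/2$.** For $\alpha<3/2$ and small $\varepsilon$, achieving loss $\alpha\Delta+\varepsilon$ takes $\exp(\Theta(\Phi(\lambda)))\log|\mathcal G|$ users, up to factors polynomial in $k/\varepsilon$, where

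$$\lambda=\ln\Big(1+\frac{3-2\alpha}{\alpha-1+\varepsilon}\Big).\tag{1}$$

The lower bound is our main result (Theorem 1), and Theorem 3 matches it.

**Reaching the barrier.** The factor $3/2$ is achievable with one menu per user (Theorem 2). The sample size is smaller by a factor of $k$ than the one previously used to obtain $3k$.

**Restricted learners.** For proper learners the threshold is $2$ (Theorem 4). For learners that always offer every item, the factor $3k$ is optimal up to a constant (Proposition 5).

| Learner | Factor $\alpha$ | Number of users | Reference |
|---|---|---|---|
| Full menu | $3k$ | $O(k^2\log\lvert\mathcal G\rvert/\varepsilon^2)$ | Cohen et al. (2024a) |
| Full menu | $<k(1-2\varepsilon)$ | impossible | Prop. 5 |
| Proper | $2$ | $O(k\log\lvert\mathcal G\rvert/\varepsilon^3)$ | Thm. 4 |
| Proper | $<2$ | $\exp(\Theta(\min\{\sqrt k,k/r\}))$ | Thm. 4 |
| Unrestricted | $3/2$ | $O(k\log\lvert\mathcal G\rvert/\varepsilon^2)$ | Thm. 2 |
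| Unrestricted | $<3/2$ | $\exp(\Theta(\min\{\sqrt k,k/r\}))$ | Thms. 1, 3 |

*Table 1: Results at constant confidence. In the exponential entries, $\alpha\ge1$ and a small enough $\varepsilon$ are fixed, and a factor $O(k\log|\mathcal G|)$ is suppressed.*

### 1.2 Related work

The closest work is Cohen et al. (2024a). To our knowledge, their factor $3k$ was the best known for this problem, and no lower bound on the factor was known. Lechner and Urner (2022) learn manipulation graphs from fully observed neighborhoods. Ahmadi et al. (2024) bound online classification regret when the graph class is misspecified.

Several later papers learn sets from single items under other losses. Cohen et al. (2024b) consider precision and recall with passive feedback, and place the optimal factor between $1.05$ and $5$. Cohen et al. (2026) study an online version with a single target set. Hanneke et al. (2026) use the same benchmark $\Delta$ as we do, but their learner has to output only one correct label.

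Our problem is also related to lossy population recovery, in which one estimates the atoms of a distribution on strings from samples with random erasures (Dvir et al., 2012; Moitra and Saks, 2013). The term $k\lambda/r$ parallels the sharp exponent of Polyanskiy et al. (2017) and De et al. (2017) at erasure probability $1-r/k$. Their lower bounds do not cover adaptively chosen menus. Indeed, for $r=1$, menus reduce the exponent from $k$ to $\sqrt k$. The term $\sqrt{k\lambda}$ reflects the approximate degree of OR (Nisan and Szegedy, 1994; Buhrman et al., 1999). A gap between proper and improper factors also occurs in density estimation, where the factors are $3$ and $2$ (Bousquet et al., 2019).

We use several known techniques.

- The lower bound uses moment matching (see, e.g., Wu and Yang, 2019). Its starting point is the dual polynomial for OR supported on squares, due to Špalek (2008) and Bun and Thaler (2013).
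- The algorithm uses the multiplicative update of Cesa-Bianchi et al. (2007). It designs queries and estimators together, in the spirit of Lattimore and Szepesvári (2020).
- Offering everything outside a list of popular items comes from the online algorithm of Cohen et al. (2024a). Splitting heavy prefixes comes from Dvir et al. (2012), and systematic sampling from Madow (1949).
- Placing exact roots at small integers goes back to Kahn et al. (1996). Our proper learner is a minimum-distance rule in the style of Yatracos (1985).

All proofs of our theorems are self-contained, apart from standard inequalities.

## 2 Model

### 2.1 Learning Neighborhoods

Let $\mathcal X$ be a countable set of users and $\mathcal Y$ a countable set of items. A graph $G$ assigns to each $x\in\mathcal X$ a neighborhood $N_G(x)\subseteq\mathcal Y$. The learner knows a finite class $\mathcal G$ with $|\mathcal G|\ge2$. The true graph $G^\star$ need not belong to $\mathcal G$. All neighborhoods in $G^\star$ and in the members of $\mathcal G$ have size at most $k$. For a distribution $\mathcal D$ on $\mathcal X$, let

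$$\mathcal L(G)=\Pr_{x\sim\mathcal D}\big[N_G(x)\neq N_{G^\star}(x)\big],\qquad \Delta=\min_{G\in\mathcal G}\mathcal L(G).$$

We write $G^\dagger$ for a minimizer.

### 2.2 Learning from Clicks

Fix $1\le r\le k$.

> **Protocol 1 (Learner–user interaction).** For $t=1,\dots,T$:
> 1. A user $x_t\sim\mathcal D$ is drawn and shown to the learner.
> 2. The learner offers up to $r$ menus $S\subseteq\mathcal Y$, one after another. After each menu it sees a fresh uniformly random element of $S\cap N_{G^\star}(x_t)$, called a *click*. If this set is empty, it sees that there is no click.
>
> The learner then outputs a graph $\widehat G$.

We call step 2 a *session*. In strategic classification, items are feature vectors, a menu is the positive region of a classifier that rejects $x_t$, and a click is the manipulated feature vector.

**Definition.** A possibly randomized learner is *$(\alpha,\varepsilon,\delta)$-accurate* on $\mathcal G$ if, for every $\mathcal D$ and $G^\star$, it satisfies $\mathcal L(\widehat G)\le\alpha\Delta+\varepsilon$ with probability at least $1-\delta$. It is *proper* if always $\widehat G\in\mathcal G$. It is a *full-menu* learner if each session consists of the single menu $\mathcal Y$.

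Throughout, $\varepsilon,\delta\in(0,1)$. Note that $\Phi$ is nondecreasing and that $\Phi(c\lambda)\ge c\,\Phi(\lambda)$ for $0<c\le1$.

## 3 Highlights of the Main Results

### 3.1 The Barrier at 3/2

**Theorem 1.** *Let $1\le r\le k/12$ and $d\ge1$. There is a class of $2^d$ graphs of degree $k$, over $2k$ items, with the following property. Let $1\le\alpha<3/2$ and $\varepsilon\le(3-2\alpha)/16$, and define $\lambda$ by (1). Every $(\alpha,\varepsilon,1/3)$-accurate learner needs*

$$T\ \ge\ \frac{(3-2\alpha)\,d}{80}\,\exp\big(10^{-4}\,\Phi(\lambda)\big).$$

**Proof sketch.** We use $d$ copies of the example from the introduction. The missing items form a uniformly random subset, whose size has law $P_0$ in one half of the population and $P_1$ in the other. We choose these laws to agree in about $\Phi(\lambda)$ moments, with $P_0(0)$ large and $P_1(0)=0$.

A session can be simulated by a decision tree that stops after it has seen $r$ liked items. When such a tree is expanded as a polynomial in the indicators of the missing items, its terms of low degree have equal expectations under the two laws. Its terms of high degree contribute exponentially little in total. We also show that no third prediction is a better hedge than a guess between $A_0$ and $A_1$. The full proof is in Appendix A. ∎

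### 3.2 Matching Upper Bounds

**Theorem 2.** *For $r=1$ and every finite $\mathcal G$, there is a $(3/2,\varepsilon,\delta)$-accurate learner with $T=O(k\log(|\mathcal G|/\delta)/\varepsilon^2)$.*

**Theorem 3.** *Let $1\le r\le k$, and let $\alpha,\varepsilon,\lambda$ be as in Theorem 1. For every finite $\mathcal G$, there is an $(\alpha,\varepsilon,\delta)$-accurate learner with*

$$T=O\Big(\frac{k\log(|\mathcal G|/\delta)}{\varepsilon^4}\Big)\cdot\exp\big(O(\Phi(\lambda))\big).$$

**Proof sketch.** By Theorem 1, the loss of a graph cannot be estimated cheaply. Comparisons are cheap, however. Two different candidate neighborhoods disagree on some item, and offering that item refutes one of them.

The learner keeps weights on $\mathcal G$ and holds contests among at most three candidates. A candidate of weight $p$ enters with probability $\min\{1,3p\}$. At most one entrant survives, and the true neighborhood survives whenever it enters. Every candidate pays a fee of $1/2$, and a survivor of weight $p$ receives $1/(2p)$. Thus a wrong candidate loses at most $1/2$, while a correct candidate of small weight gains $1$ in expectation. Correct candidates of large weight can be predicted directly. The weight of $G^\dagger$ cannot grow indefinitely, so the learner's excess loss is at most about $\Delta/2$.

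For Theorem 3, a survivor must also pass an approximate test for exact equality. This test is the source of the exponential cost. The full proofs are in Appendix B. ∎

For fixed $\alpha<3/2$ and small fixed $\varepsilon$, Theorems 1 and 3 show that $\mathrm{poly}(k)\log|\mathcal G|$ users suffice if and only if $r=\Omega(k/\log k)$. They also give the width of the transition. For $r=1$ and $\varepsilon=(3-2\alpha)/16$ at least inverse polynomial in $k$, that many users suffice if and only if $3/2-\alpha=O(\log^2k/k)$.

### 3.3 Proper and Full-Menu Learners

The algorithm of Cohen et al. (2024a) is both proper and full-menu. The next two results give the price of each restriction.

**Theorem 4.**

*(a) For $r=1$ and every finite $\mathcal G$, there is a proper $(2,\varepsilon,\delta)$-accurate learner with $T=O(k\log(|\mathcal G|/\delta)/\varepsilon^3)$.*

*(b) Let $1\le r\le k/12$, $1\le\alpha<2$ and $\varepsilon\le(2-\alpha)/5$. On some class of two graphs, every proper $(\alpha,\varepsilon,1/3)$-accurate learner needs $T\ge\frac1{20}\exp(10^{-4}\Phi(2-\alpha))$.*

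*(c) For fixed $\varepsilon$ and every finite $\mathcal G$, there is a proper $(1,\varepsilon,1/3)$-accurate learner with $T=k\log|\mathcal G|\cdot\exp(O(\min\{\sqrt k,k/r\}))$.*

**Proposition 5.** *For $k\ge2$, there is a class of two graphs on which no full-menu learner is $(\alpha,\varepsilon,1/3)$-accurate with $\alpha<k(1-2\varepsilon)$, for any $T$.*

Both are proved in Appendix C.

## 4 Discussion

The factor $3k$ can be lowered to $2$ by choosing the menus, and to $3/2$ by also leaving the class. Any further constant improvement requires superpolynomially many users or nearly $k$ menus per user. These conclusions do not depend on clicks being uniform. Our algorithms work whichever liked item is clicked, and the proof of Theorem 1 applies even if the learner ranks each menu and the user clicks the first liked item.

Theorem 2 can replace the graph learner in the two-stage agnostic algorithm of Cohen et al. (2024a, Appendix E.1). Their excess strategic loss $6k\Delta+\varepsilon$ then becomes $3\Delta+\varepsilon$. We do not claim that this constant is optimal. Our lower bounds concern the neighborhood loss, and finding a good classifier need not require learning the graph.

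Two questions remain open: the optimal polynomial dependence on $k$ and $\varepsilon$ at the two thresholds, and whether the same thresholds hold for infinite graph classes of finite dimension.

## A The Barrier at 3/2

### A.1 Two Laws for the Number of Missing Items

**Lemma 6.** *Let $\lambda>0$, let $D\ge1$ be an integer, and put $L=\max\{D,12D^2/\lambda\}$. There are distributions $P_0,P_1$ on the integers in $[0,L]$ such that:*

1. *their moments of order less than $D$ agree;*
2. *$a:=P_0(0)\ge e^{-\lambda}$ and $P_1(0)=0$;*
3. *$P_0(m)+P_1(m)\le a\binom{9D+m}{m}$ for every $m$.*

**Proof.** For integers $c\ge2$ and $n\ge0$, let $Z=\{0,1\}\cup\{cj^2:1\le j\le n\}$. Define a signed measure on $Z$ by

$$\mu(z)\propto\prod_{z'\in Z\setminus\{z\}}\frac1{z-z'},\qquad \mu(0)=1.$$

These are the weights of a divided difference on $n+2$ points, so $\mu$ annihilates all polynomials of degree at most $n$. Their signs alternate, so $\mu(1)<0$. For $1\le i\le n$,

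$$|\mu(ci^2)|=\frac1{ci^2-1}\prod_{j\le n,\ j\ne i}\frac{j^2}{|j^2-i^2|}
=\frac1{ci^2-1}\cdot\frac{2\,(n!)^2}{(n-i)!\,(n+i)!}\le\frac{2}{(c-1)i^2}.$$

The positive part of $\mu$ therefore has mass at most $1+4/(c-1)$. Since $\mu$ has total mass zero, $\|\mu\|_1\le10$.

Let $\nu$ be the $\ell$-fold convolution of $\mu$. Then $\nu(0)=1$ and $\|\nu\|_1\le10^\ell$. The generating polynomial of $\mu$ has a zero of order at least $n+1$ at $1$. Hence that of $\nu$ has a zero of order at least $\ell(n+1)$, and $\nu$ annihilates all polynomials of degree less than $\ell(n+1)$. Write $\nu_+,\nu_-$ for its positive and negative parts. We choose the parameters as follows.

- If $\lambda<3$, take $\ell=1$, $n=D-1$ and $c=\lceil4/\lambda\rceil+1\le10/\lambda$. Then $\|\nu_+\|_1\le1+\lambda\le e^\lambda$, and the support is bounded by $\max\{1,cn^2\}\le L$.
- If $\lambda\ge3$, take $c=2$, $\ell=\min\{D,\lfloor\lambda/3\rfloor\}$ and $n=\lceil D/\ell\rceil-1$. Then $\|\nu_+\|_1\le10^\ell\le e^\lambda$. If $\ell=D$, the support is bounded by $D$. Otherwise $\ell\ge\lambda/6$, and it is bounded by $2\ell n^2\le2D^2/\ell\le L$.

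In both cases $\ell\le D\le\ell(n+1)$. Let $P_0=\nu_+/\|\nu_+\|_1$ and $P_1=\nu_-/\|\nu_+\|_1$. Properties 1 and 2 follow, and $P_0(m)+P_1(m)=a|\nu(m)|$.

When $\ell$ nonnegative integers sum to $m$, at most $m$ of them are nonzero. Since $\sum_{z\ge1}|\mu(z)|\le9$,

$$|\nu(m)|\le\sum_{j\le m}\binom\ell j9^j\le\sum_{j\le m}\binom{9\ell}j\le\binom{9\ell+m}m.$$

This gives property 3. ∎

### A.2 One Session Reveals Little

**Lemma 7.** *Let $P_0,P_1$ be distributions on the integers in $[0,L]$ whose moments of order less than $D$ agree, where $0<L\le\min\{k/4,\ kD/(12r)\}$. Let $|A|=k$. Suppose that a user's neighborhood is $A\setminus M$, where $|M|\sim P_b$ and $M$ is a uniform subset of $A$ of that size. For every strategy, the laws of the session's transcript under $b=0$ and $b=1$ are within $e^{-D/6}$ in total variation.*

**Proof.** Put $z_u=\mathbf 1[u\in M]$ for $u\in A$. A click on a menu $S$ can be generated by drawing a uniform order on $A$ and scanning $S\cap A$ in that order until an item with $z_u=0$ appears. Fix the learner's coins and the $r$ orders. It suffices to prove the bound for each such choice.

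The transcript is now computed by a decision tree on $z$. By remembering earlier answers, the tree reads no variable twice. Each menu reveals at most one new zero, so each path contains at most $r$ zeros.

Let $F(z)=\sum_{U\subseteq A}c_U\prod_{u\in U}z_u$ be the indicator of a set of transcripts. It is a sum of indicators of leaves. Put $y=2L/k\le1/2$ and $\|F\|=\sum_U|c_U|y^{|U|}$. The indicator of a leaf with $i$ ones and $j\le r$ zeros has norm

$$y^i(1+y)^j\le e^{3yr}\,y^i(1-y)^j.$$

The numbers $y^i(1-y)^j$ sum to one over the leaves, because they are the leaf probabilities under independent bits of mean $y$. Thus $\|F\|\le e^{3yr}\le e^{D/2}$.

Given $|M|=m$, the expectation of $\prod_{u\in U}z_u$ is $\prod_{i=0}^{|U|-1}\frac{m-i}{k-i}$. This is a polynomial of degree $|U|$ in $m$, and for integers $0\le m\le L$ it lies in $[0,(y/2)^{|U|}]$. The terms with $|U|<D$ therefore cancel, and

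$$|\mathbb E_0F-\mathbb E_1F|\le\sum_{|U|\ge D}|c_U|(y/2)^{|U|}\le2^{-D}e^{D/2}\le e^{-D/6}.\qquad∎$$

### A.3 The Hard Instance

Let $\mathcal Y$ be the disjoint union of two sets $A_0,A_1$ of size $k$. Let $\mathcal X=[d]\times\mathbb N$, and call $i$ the *type* of user $(i,j)$. The class consists of the graphs $G_\sigma$, for $\sigma\in\{0,1\}^d$, defined by $N_{G_\sigma}(i,j)=A_{\sigma_i}$.

Given a parameter $\lambda'>0$, set

$$D=\lfloor\Phi(\lambda')/144\rfloor,\qquad \eta=e^{-D/6}\le2e^{-\Phi(\lambda')/864}.\tag{2}$$

If $D\ge1$, take $P_0,P_1$ from Lemma 6 with parameters $\lambda'$ and $D$. The three terms of $\Phi$ give, respectively,

$$D\le\frac k{144},\qquad \frac{12D^2}{\lambda'}\le\frac{k}{1728},\qquad \frac{12D^2}{\lambda'}\le\frac{kD}{12r}.$$

Also $D\le kD/(12r)$, since $r\le k/12$. So Lemma 7 applies, and $9D+L\le k$. If $D=0$, let $P_0,P_1$ be the point masses at $0$ and $1$. Then $\eta=1$ is trivially a bound on total variation. In both cases

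$$a=P_0(0)\ge e^{-\lambda'},\qquad P_1(0)=0,\qquad P_0(m)+P_1(m)\le a\binom km.$$

Draw $\sigma$ uniformly. Then draw $G^\star$ independently across users. A user of type $i$ picks a uniform side $b\in\{0,1\}$ and receives $A_b\setminus M$. Here $M$ is a uniform subset of $A_b$, whose size has law $P_0$ if $b=\sigma_i$ and law $P_1$ otherwise.

Let $\omega_s(N)$ be the probability that a user of type $i$ receives $N$ when $\sigma_i=s$. The neighborhood is nonempty, so it determines the side. A set obtained by deleting $m$ items from a side has $\omega_0(N)+\omega_1(N)=(P_0(m)+P_1(m))/\big(2\binom km\big)$. Hence

$$\omega_s(A_s)=\frac a2,\qquad\omega_s(A_{1-s})=0,\qquad\omega_0(N)+\omega_1(N)\le\frac a2\quad\text{for every }N.\tag{3}$$

Fix a learner with $T$ rounds. Let $\mathcal D$ be uniform on $[d]\times[K]$, and let $o(1)$ refer to $K\to\infty$. With probability $1-o(1)$, the users $x_1,\dots,x_T$ are distinct. Condition on such a sequence and on the learner's coins.

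**Exposed types.** Given the past, the law of a session with a user of type $i$ depends on $\sigma$ only through $\sigma_i$. Applying Lemma 7 to each side shows that its two possible laws are within $\eta$. We may therefore generate the session from a law that does not depend on $\sigma$ with probability $1-\eta$, and from a law depending on $\sigma_i$ with probability $\eta$. In the second case we call type $i$ *exposed*. This preserves the joint law of $\sigma$ and the transcript, and has two consequences.

- **(E1)** By Markov's inequality, at most $10T\eta$ types are exposed with probability at least $0.9$.
- **(E2)** Given the transcript, the record of exposures and the bits of the exposed types, the other bits of $\sigma$ are independent and uniform.

**Losses.** Define

$$\operatorname{acc}(\sigma)=\frac1{dK}\sum_{(i,j)\in[d]\times[K]}\omega_{\sigma_i}\big(N_{\widehat G}(i,j)\big).$$

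Given $\sigma$ and the transcript, the unvisited users have independent neighborhoods with laws $\omega_{\sigma_i}$. The visited users have total mass $T/(dK)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\mathcal L(\widehat G)\ge1-\operatorname{acc}(\sigma)-o(1),\qquad\Delta\le\mathcal L(G_\sigma)\le1-\frac a2+o(1).\tag{4}$$

### A.4 Proof of Theorem 1

Write $\beta=\alpha-1$, $\gamma=3-2\alpha=1-2\beta$ and $u=\gamma/(\beta+\varepsilon)$. Use the hard instance with $\lambda'=\lambda/9$, so that

$$1/a\le(1+u)^{1/9}\le1+u/9.$$

Suppose that $T\le\gamma d/(40\eta)$. By (E1), with probability at least $0.9$, at most a $\gamma/4$ fraction of the types is exposed. On this event, let $\sigma'$ be $\sigma$ with all unexposed bits flipped, keeping $\widehat G$ fixed. By (3), a user contributes at most $a/2$ to the average defining $\operatorname{acc}(\sigma)+\operatorname{acc}(\sigma')$ if its type is unexposed, and at most $a$ otherwise. Therefore

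$$\operatorname{acc}(\sigma)+\operatorname{acc}(\sigma')\le\frac a2\Big(1+\frac\gamma4\Big).$$

By (E2), $\sigma$ and $\sigma'$ have the same conditional law. So $\operatorname{acc}(\sigma)\le\frac a4(1+\frac\gamma4)$ with probability at least $0.45$. With (4), we obtain that with probability at least $0.45-o(1)$,

$$\mathcal L(\widehat G)-\alpha\Delta\ \ge\ \frac a4\Big(1+2\beta-\frac\gamma4\Big)-\beta-o(1).$$

Since $\varepsilon\le\gamma/16$,

$$1+2\beta-\frac\gamma4=4\beta+\frac{3\gamma}4\ge4(\beta+\varepsilon)+\frac\gamma2=4(\beta+\varepsilon)\Big(1+\frac u8\Big).$$

It follows that

$$\mathcal L(\widehat G)-\alpha\Delta\ge(\beta+\varepsilon)\frac{1+u/8}{1+u/9}-\beta-o(1),$$

which exceeds $\varepsilon$ for large $K$. By averaging, there is a fixed $G^\star$ on which the learner fails with probability greater than $1/3$.

An accurate learner thus has $T>\gamma d/(40\eta)$. The theorem follows from (2) and $\Phi(\lambda/9)\ge\Phi(\lambda)/9$. ∎

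## B Matching Upper Bounds

In this appendix, $N$ denotes the true neighborhood of the current user.

### B.1 Approximate Equality Tests

A *$\rho$-filter* is a function $Q:\{0,\dots,k\}\to[0,1]$ with $Q(0)=1$ and $Q(m)\le\rho$ for $m\ge1$. A *test* based on $Q$ is a function

$$\tau(N)=\mathbf 1[N\cap E=\emptyset]\cdot Q(|I\setminus N|)\cdot\chi(N),$$

where $E,I\subseteq\mathcal Y$, $|I|\le k$, and $\chi$ is a $\{0,1\}$-valued function of the membership of at most two items in $N$. The filter has *cost* $W\ge1$ if every such test has an unbiased estimator that is computed from one session and is bounded by $W$ in absolute value.

**Lemma 8.** *The constant function $1$ is a $1$-filter of cost $9$. For every $\lambda>0$, there is an $e^{-\lambda}$-filter of cost $\exp(O(1+\Phi(\lambda)))$.*

**Proof.** *Step 1: reading few items.* Let $F(N)$ depend on at most $q$ items and satisfy $|F|\le W_0$. With $q+1$ menus we can compute $\mathbf 1[N\cap E=\emptyset]F(N)$ exactly, by offering $E$ and each of the items separately.

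With one menu we can estimate it without bias, with bound $3^qW_0$. Indeed, write $F(N)=\sum_Uc_U\mathbf 1[N\cap U=\emptyset]$, where $U$ ranges over subsets of the $q$ items. Möbius inversion gives $|c_U|\le2^{|U|}W_0$, so $\|c\|_1\le3^qW_0$. Draw $U$ with probability proportional to $|c_U|$ and offer $E\cup U$. Return $\operatorname{sign}(c_U)\|c\|_1$ if there is no click, and $0$ otherwise.

This proves the first claim. It also handles $\lambda>k$, where $\Phi(\lambda)=k$ and the filter $\mathbf 1[m=0]$ has cost $3^{k+2}$. From now on $\lambda\le k$.

*Step 2: a polynomial.* Let $F_n(u)=\prod_{j=1}^n(1-u/j^2)$ for $n\ge1$. We claim that for $u\ge0$,

$$F_n(-u)\le e^{\pi\sqrt u},\qquad F_n(u)^2\le\frac{e^{12u/n}}{1+3u}.\tag{5}$$

The first bound follows from the product formula for $\sinh$. For the second, the infinite product is $F_\infty(u)=\sin(\pi\sqrt u)/(\pi\sqrt u)$. Its square is at most $e^{-\pi^2u/3}$ for $u\le1$ and at most $1/(\pi^2u)$ for $u\ge1$, hence always at most $1/(1+3u)$. If $u\le n^2/2$, the factors with $j>n$ have product at least $e^{-2u/n}$, and the bound follows. If $u>n^2/2$, then

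$$F_n(u)^2(1+3u)\le F_n(-u)^2e^{2\sqrt u}\le e^{(2\pi+2)\sqrt u}\le e^{12u/n}.$$

Let $\ell=\lceil\lambda\rceil$, and define

$$\begin{aligned}
&P(m)=F_n(\lambda m)^2,&&s=12\lambda/n,&&\text{if }\lambda\le1,\\
&P(m)=F_n(2m/\ell)^{4\ell}\prod_{i=1}^\ell(1-m/i)^2,&&s=48/n,&&\text{if }\lambda>1.
\end{aligned}$$

In both cases $P(0)=1$, all roots of $P$ are positive, its degree is $D\le6\ell n$, and $s\le96\lambda/(\ell n)$. Moreover,

$$0\le P(m)\le e^{-\lambda}e^{sm}\ \text{ for integers }m\ge1,\qquad P(-D/s)\le e^{O(\ell n)}.\tag{6}$$

For $\lambda\le1$, these follow from (5), using $1+3\lambda\ge e^\lambda$ and $\lambda D/s=n^2/6$. For $\lambda>1$, we have $\prod_{i\le\ell}|1-m/i|=\binom{m-1}\ell\le(em/\ell)^\ell$. So (5) gives $P(m)\le(e/6)^{2\ell}e^{sm}\le e^{-\ell}e^{sm}$. Also $D/s\le\ell n^2/2$, so

$$P(-D/s)\le e^{4\pi\ell n}\binom{\ell+\ell n^2}{\ell}^2\le e^{4\pi\ell n}\big(e(1+n^2)\big)^{2\ell}.$$

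Put $R=\lceil sk\rceil$. By (6), $Q(m)=P(m)(1-m/k)^R$ is an $e^{-\lambda}$-filter.

*Step 3: an estimator.* Pad $I$ with dummy elements to size $k$, and make $R+D$ independent uniform draws from it. Call a draw a *miss* if it lies in $I\setminus N$; dummies are never misses. Let $m=|I\setminus N|$. For $0\le j\le D$, let $X_j$ be the probability, over a uniform reordering of the draws, that none of the first $R$ is a miss and the next $j$ are all misses. Then

$$\mathbb EX_j=(1-m/k)^R(m/k)^j.$$

The event defining $X_j$ requires that there be at least $j$ misses, and that all of them land in the last $D$ positions. Hence $0\le X_j\le(D/(R+D))^j\le(D/(sk))^j$.

Write $P(m)=\sum_ja_jm^j$. Then $\sum_ja_jk^jX_j$ has mean $Q(m)$. The coefficients $a_j$ alternate in sign, so its absolute value is at most $\sum_j|a_j|(D/s)^j=P(-D/s)\le e^{O(\ell n)}$. Given the draws, its product with $\chi$ depends on at most $R+D+2$ items, and we can apply Step 1.

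*Step 4: the choice of $n$.* First take $n=\lceil\sqrt{k\lambda}/\ell\rceil$. Since $\lambda\le k$, the quantities $\ell n$, $D$ and $R$ are all $O(1+\sqrt{k\lambda})$. One menu then gives cost $\exp(O(1+\sqrt{k\lambda}))$.

Let $C$ be a large absolute constant. If $r<C(1+\sqrt{k\lambda})$, then $\sqrt{k\lambda}\le1+2Ck\lambda/r$, and this cost is as claimed. Otherwise take $n=\lceil192k\lambda/(r\ell)\rceil$. Then $R\le1+r/2$, and $\ell n\le1+193k\lambda/r$ because $r\le k$. Since $k\lambda/r\le\sqrt{k\lambda}$, we have $R+D+3\le r$ when $C$ is large. All the relevant items can now be read in one session, and the cost is $\exp(O(1+k\lambda/r))=\exp(O(1+\Phi(\lambda)))$. ∎

### B.2 One Round

Call $(\kappa,\rho)$ *admissible* if either $\kappa=1/2$ and $2/3\le\rho\le1$, or $\kappa=1$ and $0<\rho\le1$.

**Lemma 9.** *Let $(\kappa,\rho)$ be admissible, let $\alpha=1+\kappa\rho$, and let $0<\theta\le(\alpha-1)/\alpha$. Suppose that there is a $\rho$-filter of cost $W$. Then there is $V=O(kW^2/\theta^2)$ for which the following holds.*

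*For every finitely supported distribution $p$ on sets of at most $k$ items, there are a distribution $\pi$ on the support of $p$ and a randomized session that produces a score $f(A)$ for each $A$ in the support. For every $N$ and every such $A$,*

$$\sum_{A'}p(A')f(A')=0,\qquad|f(A)|\le V,\qquad\mathbb Ef(A)^2\le V,$$

$$\mathbb Ef(A)\ \ge\ 1-\pi(N)-\alpha\mathbf 1[A\ne N]-(1-\rho)\alpha\theta.\tag{7}$$

*If $\kappa=1$, we may take $\pi=p$.*

**Proof.** *The prediction.* Call a set $A$ *heavy* if $p(A)>\kappa/\alpha$. Define

$$\pi_0(A)=\begin{cases}1+\kappa-\kappa/p(A)&\text{if }A\text{ is heavy},\\(1-\rho)\alpha\,p(A)&\text{otherwise}.\end{cases}$$

These numbers are nonnegative. We claim that some distribution $\pi$ satisfies $\pi\ge\pi_0$. If $\kappa=1$, then $\pi=p$ works, because $2-1/p(A)\le p(A)$ and $(1-\rho)(1+\rho)\le1$.

If $\kappa=1/2$, then $(1-\rho)\alpha\le1/2$. Heavy sets have mass greater than $1/3$, so there are at most two of them. Let $w$ be the total mass of the other sets. With zero, one or two heavy sets, $\sum_A\pi_0(A)$ is at most

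$$\frac w2,\qquad\frac32-\frac1{2(1-w)}+\frac w2,\qquad3-\frac2{1-w}+\frac w2,$$

respectively. The last bound uses $1/p_1+1/p_2\ge4/(p_1+p_2)$. Each expression is at most $1$, since $1/(1-w)\ge1+w$. This proves the claim.

*Cells.* Let $\Lambda=\{u:\Pr_{A\sim p}[u\in A]>\theta\}$, so $|\Lambda|\le k/\theta$. Order $\Lambda$ and partition its subsets as follows. Begin with a single part. Whenever a part has $p$-mass greater than $\theta$ and contains more than one set, split it according to membership of the next item. At most $1/\theta$ parts are split at each depth, so there are at most $1+k/\theta^2$ parts at the end.

Call the final parts of positive mass *cells*. A cell either consists of one set or has mass at most $\theta$. It has the form

$$C=\{A:\ I_C\subseteq A,\ A\cap E_C=\emptyset\},\qquad|I_C|\le k,\quad E_C\supseteq\mathcal Y\setminus\Lambda.$$

For distinct cells $C,C'$, fix an item $u(C,C')=u(C',C)$ that one of them requires and the other forbids.

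*Contests.* Let $b_C=\min\{1,\alpha p(C)/\kappa\}$. Then $\sum_Cb_C\le\alpha/\kappa\le3$. Lay half-open intervals of lengths $b_C$ end to end, starting at $0$. Draw $U$ uniformly from $[0,1)$, and let $\Gamma$ be the set of cells whose intervals contain $U$, $U+1$ or $U+2$. Then $|\Gamma|\le3$ and $\Pr[C\in\Gamma]=b_C$. The set $\Gamma$ changes only when $U$ crosses the fractional part of an endpoint, so it takes $O(k/\theta^2)$ values.

For $C\in\Gamma$, define the test

$$\tau_{\Gamma,C}(N)=\mathbf 1[N\cap E_C=\emptyset]\;Q(|I_C\setminus N|)\prod_{C'\in\Gamma\setminus\{C\}}\mathbf 1\big[N\text{ agrees with }C\text{ on }u(C,C')\big],$$

where $Q$ is the given filter. This equals $1$ for $N\in C$ and lies in $[0,\rho]$ for $N\notin C$. For fixed $\Gamma$ and $N$, it is nonzero for at most one $C\in\Gamma$.

*Rewards.* Each $A$ in the support of $p$ either lies in a cell or is not contained in $\Lambda$. Define

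$$g(A)=\begin{cases}\dfrac{\kappa}{p(C)}\displaystyle\sum_{\Gamma\ni C}\Pr[\Gamma]\,\tau_{\Gamma,C}(N)&\text{if }A\text{ lies in the cell }C,\\[3mm]
\alpha\Pr\big[\text{the menu }\mathcal Y\setminus\Lambda\text{ yields a click in }A\big]&\text{if }A\not\subseteq\Lambda.\end{cases}$$

Let $\bar g=\sum_Ap(A)g(A)$. All rewards are nonnegative. We show that $g(A)-\bar g$ is at least the right side of (7).

Suppose first that $N\not\subseteq\Lambda$. All tests vanish. The menu $\mathcal Y\setminus\Lambda$ yields a click outside $\Lambda$, and the sets containing that item have mass at most $\theta$. So $\bar g\le\alpha\theta\le\alpha-1$. If $A=N$, then $g(A)=\alpha$. Hence $g(A)-\bar g\ge1-\alpha\mathbf 1[A\ne N]$.

Suppose now that $N\subseteq\Lambda$. That menu yields no click. Let $b=b_C$ if $N$ lies in a cell $C$, and $b=0$ if it lies in none. Then

$$\bar g=\kappa\,\mathbb E_\Gamma\sum_{C'\in\Gamma}\tau_{\Gamma,C'}(N)\le\kappa\big(\rho+(1-\rho)b\big)=\alpha-1+\kappa(1-\rho)b.$$

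There are three cases.

- $N$ lies in no cell. Then $A\ne N$ and $g(A)-\bar g\ge1-\alpha$.
- $N\in C$ and $p(C)\le\kappa/\alpha$. If $A=N$, then $g(A)=\kappa b_C/p(C)=\alpha$. So
$$g(A)-\bar g\ge1-\alpha\mathbf 1[A\ne N]-(1-\rho)\alpha p(C).$$
The last term has magnitude $\pi_0(N)\le\pi(N)$ if $C=\{N\}$, and at most $(1-\rho)\alpha\theta$ otherwise.
- $N\in C$ and $p(C)>\kappa/\alpha$. Since $\kappa/\alpha\ge\theta$, we have $C=\{N\}$, the set $N$ is heavy, and $\bar g\le\kappa$. If $A=N$, then $g(A)-\bar g\ge\kappa/p(N)-\kappa=1-\pi_0(N)$. If $A\ne N$, then $g(A)-\bar g\ge-\kappa\ge1-\pi_0(N)-\alpha$, because $\kappa/p(N)<\alpha$.

*Estimation.* There are $J=O(k/\theta^2)$ experiments: one for each test $\tau_{\Gamma,C}$, and one for the menu $\mathcal Y\setminus\Lambda$. Each $g(A)$ is a combination of the means of their outcomes, with nonnegative coefficients that sum to at most $\alpha\le2$.

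Run one uniformly chosen experiment. Let $\hat g(A)$ be $J$ times its coefficient in $g(A)$ times its outcome. For the last experiment, the outcome for $A$ is the indicator of a click in $A$. Then

$$\mathbb E\hat g(A)=g(A),\qquad|\hat g(A)|\le2JW,\qquad\mathbb E\hat g(A)^2\le4JW^2.$$

The scores $f(A)=\hat g(A)-\sum_{A'}p(A')\hat g(A')$ satisfy all the claims for any $V\ge16JW^2$. ∎

### B.3 The Learner

A *randomized predictor* $\pi$ assigns to each user $x$ a distribution $\pi^x$ on sets of at most $k$ items. Its loss is $\mathcal L(\pi)=\mathbb E_x[1-\pi^x(N_{G^\star}(x))]$.

> **Algorithm 1.** The parameters $\kappa,\rho,\theta,V$ are as in Lemma 9. Set $\zeta=\varepsilon/(16V)$ and $T=\lceil128V\ln(2|\mathcal G|/\delta)/\varepsilon^2\rceil$. Let $p_1$ be uniform on $\mathcal G$. For $t=1,\dots,T$:
> 1. For each $x$, let $p_t^x$ be the law of $N_G(x)$ under $G\sim p_t$. Let $\pi_t^x$ be the distribution that Lemma 9 assigns to $p_t^x$.
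> 2. Observe $x_t$, run the session of Lemma 9 for $p_t^{x_t}$, and obtain scores $f_t$.
> 3. Set $p_{t+1}(G)=p_t(G)\big(1+\zeta f_t(N_G(x_t))\big)$.
>
> Return $\bar\pi=\frac1T\sum_t\pi_t$.

**Lemma 10.** *Let $\alpha=1+\kappa\rho$. With probability at least $1-\delta/2$,*

$$\mathcal L(\bar\pi)\le\alpha\Delta+(1-\rho)\alpha\theta+\varepsilon/4.$$

**Proof.** The scores have weighted mean zero and $|\zeta f_t|\le1/2$, so each $p_t$ is a probability distribution. Let $Y_t=f_t(N_{G^\dagger}(x_t))$, and let $\mu_t$ be its mean given the first $t-1$ rounds. By (7),

$$\mu_t\ge\mathcal L(\pi_t)-\alpha\Delta-(1-\rho)\alpha\theta.$$

For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. The conditional mean of $1/(1+\zeta Y_t)$ is therefore at most $\exp(-\zeta\mu_t+2\zeta^2V)$. Consequently

$$\mathbb E\left[\frac{\exp\big(\zeta\sum_t\mu_t-2\zeta^2VT\big)}{\prod_t(1+\zeta Y_t)}\right]\le1.$$

The denominator equals $p_{T+1}(G^\dagger)/p_1(G^\dagger)\le|\mathcal G|$. By Markov's inequality, with probability at least $1-\delta/2$,

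$$\frac1T\sum_t\mu_t\le2\zeta V+\frac{\ln(2|\mathcal G|/\delta)}{\zeta T}\le\frac\varepsilon4.\qquad∎$$

It remains to turn $\bar\pi$ into a graph. Independent rounding works for rare users, and frequent users can be learned exactly.

**Lemma 11.** *Given a randomized predictor $\pi$, a further $T_0=\lceil8(k+1)\ln(1/\delta)/\varepsilon^2\rceil$ rounds with one menu each yield a graph $\widehat G$ of degree at most $k$ such that $\mathcal L(\widehat G)\le\mathcal L(\pi)+\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Offer each arriving user all the items that this user has not yet clicked during these rounds. Call a user *resolved* once it fails to click. This happens by its $(k+1)$-st visit, and its neighborhood is then known. Output the true neighborhood for each resolved user, and an independent draw from $\pi^x$ for every other user $x$.

Let $s=\varepsilon T_0/(4(k+1))\le T_0/2$ and $w(x)=\min\{s\mathcal D(x),1\}$. Let $Z_t$ be the sum of $\mathcal D(x)w(x)$ over the users that are unresolved after $t$ rounds. Let $B_t=w(x_t)$ if $x_t$ is unresolved before round $t$, and $B_t=0$ otherwise. Then $B_t\in[0,1]$ has conditional mean $Z_{t-1}$, and

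$$\sum_tB_t\le(k+1)\sum_xw(x)\le(k+1)s.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_t(Z_{t-1}/2-B_t)\big)\le1$. The sequence $Z_t$ is nonincreasing, so $\mathbb E\exp(T_0Z_{T_0}/2)\le e^{(k+1)s}$. Jensen's inequality gives

$$\mathbb E\exp(sZ_{T_0})\le\exp\big(2(k+1)s^2/T_0\big)=e^{s\varepsilon/2}.$$

Let $\xi_x$ be the indicator that the draw from $\pi^x$ is wrong, minus its mean. These variables are independent and satisfy $\mathbb Ee^{h\xi_x}\le e^{\min\{h^2,h\}}$ for $h\ge0$. Let $\Xi=\sum_{x\text{ unresolved}}\mathcal D(x)\xi_x$. Then $\mathcal L(\widehat G)-\mathcal L(\pi)\le\Xi$, and $\mathbb Ee^{s\Xi}\le\mathbb E\exp(sZ_{T_0})\le e^{s\varepsilon/2}$. Thus $\Pr[\Xi>\varepsilon]\le e^{-s\varepsilon/2}\le\delta$. ∎

**Proof of Theorem 2.** Run Algorithm 1 with $\kappa=1/2$, $\rho=1$ and $\theta=1/3$. By Lemma 8 we may take $W=9$, so $V=O(k)$. Lemma 10 gives $\mathcal L(\bar\pi)\le\frac32\Delta+\varepsilon/4$. Now apply Lemma 11 with parameters $\varepsilon/8$ and $\delta/2$. ∎

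**Proof of Theorem 3.** Let $\beta'=\alpha-1+\varepsilon/2<1/2$ and $\alpha'=1+\beta'$. Take $(\kappa,\rho)=(1/2,2\beta')$ if $\beta'\ge1/3$, and $(\kappa,\rho)=(1,\beta')$ otherwise. This pair is admissible, and $1+\kappa\rho=\alpha'$. In both cases

$$\ln\frac1\rho\le3\ln\frac1{2\beta'}=3\ln\Big(1+\frac{3-2\alpha-\varepsilon}{2(\alpha-1)+\varepsilon}\Big)\le3\lambda.$$

By Lemma 8, there is a $\rho$-filter of cost $W=\exp(O(1+\Phi(\lambda)))$.

Run Algorithm 1 with $\theta=\varepsilon/8\le\beta'/\alpha'$, so that $V=O(kW^2/\varepsilon^2)$. Then apply Lemma 11 with parameters $\varepsilon/8$ and $\delta/2$. Since $(1-\rho)\alpha'\le1$, with probability at least $1-\delta$,

$$\mathcal L(\widehat G)\le\alpha'\Delta+\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8\le\alpha\Delta+\varepsilon.$$

The number of rounds is $O(kW^2\log(|\mathcal G|/\delta)/\varepsilon^4)$. ∎

## C Proper and Full-Menu Learners

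**Proof of Theorem 4(a).** For each ordered pair $G,G'\in\mathcal G$ and each $x$ with $N_G(x)\ne N_{G'}(x)$, fix an item $u(x)$ on which the two sets disagree. Define

$$e(G,G')=\Pr_x\big[N_G(x)\ne N_{G'}(x),\text{ and }N_G(x)\text{ disagrees with }N_{G^\star}(x)\text{ on }u(x)\big].$$

This event implies that $G$ is wrong at $x$. It holds whenever $G$ is wrong and $G'$ is right. Therefore

$$\mathcal L(G)-\mathcal L(G')\le e(G,G')\le\mathcal L(G).\tag{8}$$

In each round, include every item in the menu independently with probability $q=\varepsilon/(4k)$. Let $X_u=\mathbf 1[\text{the click is }u]/q$. If $u\notin N_{G^\star}(x_t)$, then $X_u=0$. Otherwise its mean lies between $(1-q)^{k-1}\ge1-\varepsilon/4$ and $1$.

Estimate the indicator in $e(G,G')$ by $0$ if the two graphs agree at $x_t$. If they disagree, use $1-X_{u(x_t)}$ when $u(x_t)\in N_G(x_t)$, and $X_{u(x_t)}$ otherwise. This estimator has bias at most $\varepsilon/4$, absolute value at most $1/q$, and second moment at most $2/q$. By Bernstein's inequality and a union bound over pairs, $O(\log(|\mathcal G|/\delta)/(q\varepsilon^2))$ rounds give averages $\hat e$ that, with probability at least $1-\delta$, are all within $\varepsilon/2$ of $e$.

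Output a graph $\widehat G\in\mathcal G$ minimizing $\max_{G'}\hat e(G,G')$. By (8),

$$\mathcal L(\widehat G)-\Delta\le e(\widehat G,G^\dagger)\le\max_{G'}\hat e(G^\dagger,G')+\frac\varepsilon2\le\Delta+\varepsilon.\qquad∎$$

**Proof of Theorem 4(b).** Let $\gamma=2-\alpha$. Use the instance of Appendix A.3 with $d=1$ and $\lambda'=\gamma/4$, so $a\ge1-\gamma/4$. Suppose that $T\le1/(10\eta)$. By a union bound, the single type is unexposed with probability at least $0.9$. By (E2), a proper learner then outputs $G_{1-\sigma}$ with conditional probability $1/2$. By (3), this graph has loss $1$. On the other hand, (4) gives, with probability $1-o(1)$,

$$\alpha\Delta+\varepsilon\le(2-\gamma)\Big(\frac12+\frac\gamma8\Big)+\frac\gamma5+o(1)\le1-\frac\gamma{20}+o(1).$$

For large $K$, the learner fails with probability greater than $1/3$ on some fixed $G^\star$. Hence $T>1/(10\eta)$, and (2) completes the proof. ∎

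**Proof of Theorem 4(c).** Run Algorithm 1 as in the proof of Theorem 3, with $\alpha=1$, accuracy $\varepsilon/16$ and $\delta=1/6$. Here $\lambda=\ln(1+16/\varepsilon)$ is a constant, so the number of rounds is as claimed. Also $\kappa=1$, so we may take $\pi_t^x=p_t^x$. With probability at least $5/6$, the average $\bar p$ of the distributions $p_t$ satisfies

$$\mathbb E_{G\sim\bar p}\,\mathcal L(G)=\mathcal L(\bar\pi)\le\Delta+\varepsilon/16.$$

Output $\widehat G\sim\bar p$. Every graph in $\mathcal G$ has loss at least $\Delta$, so by Markov's inequality $\mathcal L(\widehat G)>\Delta+\varepsilon$ with conditional probability at most $1/16$. The total failure probability is less than $1/3$. ∎

**Proof of Proposition 5.** Let $\mathcal X=\mathbb N$ and $\mathcal Y=[k]$. One graph gives every user the set $[k]$, and the other gives every user $[k-1]$. Fix a full-menu learner with $T$ rounds, and let $\mathcal D$ be uniform on $[K]$, with $K\to\infty$.

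In the first world, every true neighborhood is $[k]$. Then $\Delta=0$, so with probability at least $2/3$ an accurate learner predicts $[k]$ for at least a $1-\varepsilon$ fraction of the users.

In the second world, each user independently receives $[k-1]$ with probability $1-1/k$, and $\{k\}$ otherwise. In both worlds, the click of a new user on the full menu is uniform on $[k]$. The transcripts are therefore within $o(1)$ in total variation. No user in the second world has the neighborhood $[k]$, so there $\mathcal L(\widehat G)\ge1-\varepsilon$ with probability at least $2/3-o(1)$. But $\Delta\le1/k+o(1)$ with probability $1-o(1)$, and $\alpha/k+\varepsilon<1-\varepsilon$. For large $K$, some fixed $G^\star$ contradicts accuracy. ∎
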